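\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\algname}[1]{{\sf #1}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Byzantine-Robust Loopless SVRG with a Median Can Be Faster Than Attack-Free Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Median Can Be Faster Than Attack-Free Averaging}
\institute{}
\maketitle

\begin{abstract}
In the method \algname{BR-LSVRG} of Fedin and Gorbunov, each of $n$ workers keeps its own reference point and refreshes it with a small probability $p$. We ask what is gained when the workers toss these coins independently. With averaging, or with a shared coin, the error cannot decay faster than $(1-p)^k$, even if nobody attacks. We prove that with independent coins and a plain geometric or coordinate-wise median, the exponent improves from $p$ to order $p/(\delta+\beta+n^{-1/2})$, until it reaches that of gradient descent. Here $\delta$ is the fraction of Byzantine workers, which the method need not know, and $\beta$ is the skew of the minibatch noise. The result holds in every dimension, for batchsizes above a constant multiple of the condition number. For large datasets of size $m$, the term $m\log(1/\varepsilon)$ in the known complexity bounds becomes $(\delta+\beta+n^{-1/2})m\log(1/\varepsilon)$. We determine the speedup up to constants, logarithmic factors included. If the workers also report the ages of their reference points, the dependence on $\beta$ disappears, and the resulting dependence on $\delta$ is optimal among all servers.
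\end{abstract}

\section{Introduction}
A server and $n$ workers, each with access to the whole dataset, wish to solve
\begin{equation}
\min_{x\in\R^d}\Big\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\Big\}.\label{eq:problem}
\end{equation}
Some workers are Byzantine and may send anything. A successful line of work defends against them by combining variance reduction with robust aggregation \cite{wu,marina,rammal}. Its \algname{SVRG} member is \algname{BR-LSVRG} \cite{fedin}. In this method every worker corrects a minibatch gradient using a full gradient at a reference point, which it moves to the current iterate with probability $p$.

The error of such an estimator reflects the suboptimality at the reference point, which is about $1/p$ iterations old. Accordingly, the rate proved in \cite{fedin} is never better than $1-p/2$. Every worker then pays for about one full gradient each time the error is halved, however many workers there are.

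However, the reference points of \algname{BR-LSVRG} are private, and the coins are tossed locally. If the coins are independent, some workers always hold reference points much younger than $1/p$, and their messages are far more accurate than the rest. The analysis in \cite{fedin} uses only the marginal law of each coin and cannot see this. The server does not know who these workers are, and Byzantine workers can imitate them. \emph{Can the method still converge at the pace of its freshest workers?}

\smallskip
\noindent\textbf{Contributions.} It can, and the ordinary median suffices. With a geometric or coordinate-wise median, \algname{BR-LSVRG} converges as if $p$ were multiplied by a factor of order
\begin{equation}
S=\min\Big\{\frac{\Lambda}{\delta+\beta},\ \sqrt{n\Lambda},\ n\Big\},\label{eq:S}
\end{equation}
where $\Lambda$ is the logarithm of the batchsize divided by a multiple of the condition number (Theorem~\ref{thm:main}). Averaging has no such speedup, and neither has the median with a shared coin (Theorem~\ref{thm:barrier}). Thus the median under attack can be polynomially faster than the mean without one. All three terms in \eqref{eq:S} are necessary (Theorem~\ref{thm:tight}). Finally, one extra integer per message removes the dependence on the skew (Theorem~\ref{thm:ages}), and no server can improve the dependence on $\delta$ (Theorem~\ref{thm:server}).

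\subsection{Technical Preliminaries}

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean, $\sign 0=0$, and $y_+=\max\{y,0\}$. We write $x^*$ for the minimizer of $f$ and put $\Delta_k=f(x^k)-f(x^*)$. The symbol $\EE_k$ denotes expectation given everything that precedes iteration $k$. An oracle call is one evaluation of some $\nabla f_j$. As in \cite{fedin}, we count expected calls per regular worker.

\paragraph{Byzantine workers.} A fixed unknown set $\cG$ of $G$ regular workers follows the protocol. The other $B=n-G=\delta n$ workers may collude and may see everything up to and including the current iteration. They cannot foresee later random draws. Throughout, $n\ge2$ and $\delta\le1/5$, that is, $B\le G/4$.

\paragraph{Robust aggregation.} A geometric median (\texttt{GM}) of $y_1,\dots,y_n$ is any minimizer of $z\mapsto\sum_i\|z-y_i\|$. The coordinate-wise median (\texttt{CM}) applies this definition to each coordinate. For comparison we recall the standard notion of robustness.

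\begin{definition}[\cite{history,bucketing,marina}]\label{def:agg}
A possibly randomized rule $\widehat y=\texttt{Agg}(y_1,\dots,y_n)$ is a $(\delta,c)$-agnostic robust aggregator if, for all inputs and all sets $\cG$ of size $G\ge(1-\delta)n$,
\[
\EE\Big\|\widehat y-\frac1G\sum_{i\in\cG}y_i\Big\|^2\le\frac{c\delta}{G(G-1)}\sum_{i,l\in\cG}\EE\|y_i-y_l\|^2 .
\]
\end{definition}

\paragraph{Assumptions.} We use the setting of \cite[Theorem 2]{fedin}.
\begin{assumption}\label{as:main}
Every $f_j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.
\end{assumption}
We put $\kappa=L/\mu$. A standard consequence of this assumption \cite{svrg} is
\begin{equation}
\frac1m\sum_{j=1}^m\|\nabla f_j(x)-\nabla f_j(x^*)\|^2\le2L\,(f(x)-f(x^*)).\label{eq:coco}
\end{equation}

We allow a worker to have no reference point yet. This is written $w=\bot$, with the convention $\nabla f_j(\bot)=\nabla f(\bot)=0$. For uniformly random $j$ let
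\[
\zeta(x,w)=\nabla f_j(x)-\nabla f_j(w)-\big(\nabla f(x)-\nabla f(w)\big),
\]
and let $\xi(x,w)$ be the average of $b$ independent copies of $\zeta(x,w)$. The \emph{skew} at batchsize $b$ is
\[
\beta=\sup_{x,w,v}\big|\EE\sign\langle v,\xi(x,w)\rangle\big|\in[0,1].
\]
It is defined for every problem, and it vanishes if the noise is symmetric. The Berry--Esseen inequality holds with a constant below $1/2$ \cite{shevtsova}, so
\begin{equation}
\beta\le\frac{M}{\sqrt b}\quad\text{if}\quad \EE|\langle v,\zeta(x,w)\rangle|^3\le M\big(\EE\langle v,\zeta(x,w)\rangle^2\big)^{3/2}\ \text{ for all }x,w,v.\label{eq:BE}
\end{equation}
Appendix~\ref{app:examples} gives examples in which $M$ stays bounded as $m$ grows.

\subsection{Related Work}

Linear convergence under Byzantine attacks is known for \algname{Byrd-SAGA} \cite{wu}, \algname{Byz-VR-MARINA} \cite{marina} and \algname{BR-LSVRG} \cite{fedin}, and for the later \algname{Byz-VR-MARINA 2.0} and \algname{Byz-DASHA-PAGE} \cite{rammal}. All these guarantees charge each worker at least of order $m\log(1/\varepsilon)$ oracle calls. So does the accelerated method of \cite{gaucher}, which uses exact local gradients. On one machine without attacks, Hannah et al.\ \cite{hannah} save a factor $\log(m/\kappa)$ in this term. Our $\Lambda$ is the analogue of that factor.

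Workloads below $m$ are known when the server schedules the work. It can assign data with redundancy \cite{draco,detox}, or request full gradients from a cohort only \cite{pp}. For example, \algname{DRACO} \cite{draco} recovers an exact gradient from $(2B+1)m/n$ calls per worker. These schemes are built for a prescribed bound on $B$ and pay for that bound. The median needs no schedule and no identities, and it pays only for the attackers who are present.

The statistical effect that we use comes from mean estimation with unequal variances \cite{chierichetti,devroye}. The closest result is that of Devroye et al.\ \cite{devroye}: for symmetric real observations, the error of the median is controlled by roughly the $\sqrt n$ observations nearest to the center. Lemma~\ref{lem:median} is a dimension-free version with skew and contamination. It also has Gaussian weights, which we need because our variances are exponentially spread. The use of the Berry--Esseen inequality to control the bias of a median is due to earlier work, e.g., \cite{yin,minsker}, and Lemma~\ref{lem:det} refines the classical breakdown argument \cite{lopuhaa}. We are not aware of a previous use of these ideas to speed up a variance-reduced method.

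\section{Main Results}

Algorithm~\ref{alg:main} with the warm start is the method of \cite{fedin}, which builds on loopless \algname{SVRG} \cite{hofmann,kovalev}. The cold start skips the initial full gradient, so a worker sends plain minibatch gradients until its first refresh. An iteration costs at most $2b+pm$ oracle calls in expectation. We set
\[
\Psi_0=\Delta_0\ \text{ (warm start)},\qquad
\Psi_0=\max\Big\{\Delta_0,\ \frac1{2Lm}\sum_{j=1}^m\|\nabla f_j(x^*)\|^2\Big\}\ \text{ (cold start)}.
\]

\begin{algorithm}[t]
\caption{\algname{BR-LSVRG} \cite{fedin} with independent coins}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x^0$, stepsize $\gamma>0$, batchsize $b$, probability $p\in(0,1]$, rule \texttt{Agg}
\STATE $w_i^0=x^0$ for all $i$ (warm start), or $w_i^0=\bot$ for all $i$ (cold start)
\FOR{$k=0,1,\dots$}
\FOR{each $i\in\cG$, independently}
\STATE Draw $j_1,\dots,j_b$ independently and uniformly from $\{1,\dots,m\}$
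\STATE Send $g_i^k=\frac1b\sum_{t=1}^b\big(\nabla f_{j_t}(x^k)-\nabla f_{j_t}(w_i^k)\big)+\nabla f(w_i^k)$
\STATE With probability $p$ refresh, $w_i^{k+1}=x^k$; otherwise $w_i^{k+1}=w_i^k$
\ENDFOR
\STATE Byzantine workers send arbitrary vectors $g_i^k$
\STATE $x^{k+1}=x^k-\gamma\,\texttt{Agg}(g_1^k,\dots,g_n^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The mechanism is as follows. A stale worker pulls on the median with unit force, however large its error. Since the estimator is unbiased at every reference point, these forces cancel up to $\beta n+\sqrt n$. The attackers add at most $\delta n$. The youngest $\cO((\delta+\beta)n+\sqrt n)$ workers can therefore hold the median in place, and their ages are only of order $(\delta+\beta+n^{-1/2})/p$. Two lemmas make this precise.

\begin{lemma}\label{lem:det}
Let $\widehat\xi$ be a geometric median of finitely many vectors $\xi_1,\xi_2,\dots$ together with $B$ further points. Put $u_l=\xi_l/\|\xi_l\|$, with $u_l=0$ if $\xi_l=0$, and $U_J=\sum_{l>J}u_l$. Call an index $J\ge1$ \emph{admissible} if $\|U_J\|+B\le J/2$. Then every admissible $J$ satisfies
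\[
\|\widehat\xi\|^2\le\frac{16}{J}\sum_{l\le J}\|\xi_l\|^2 .
\]
\end{lemma}
\begin{proof}
The sum of $\|\widehat\xi-y\|-\|y\|$ over all points $y$ is nonpositive. The summand is at least $\|\widehat\xi\|-2\|\xi_l\|$ for $y=\xi_l$ with $l\le J$. It is at least $-\langle u_l,\widehat\xi\rangle$ for $y=\xi_l$ with $l>J$, and at least $-\|\widehat\xi\|$ for the other $B$ points. Hence
\[
\frac J2\|\widehat\xi\|\le(J-\|U_J\|-B)\|\widehat\xi\|\le2\sum_{l\le J}\|\xi_l\|,
\]
and the Cauchy--Schwarz inequality finishes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:median}
Let $N=\lceil5G/6\rceil$ and $r=\lceil2(B+\beta G+\sqrt G)+3\rceil$. There are weights $\alpha_1,\dots,\alpha_N\ge0$, depending only on $G,B,\beta$, with the following two properties. First,
\begin{equation}
\sum_{l=1}^N\alpha_le^{tl}\le\exp(2+tr+4t^2G)\qquad\text{for all }t\ge0.\label{eq:weights}
\end{equation}
Second, let $\xi_1,\dots,\xi_G$ be independent, with $|\EE\sign\langle v,\xi_l\rangle|\le\beta$ for all $v$ and $l$. Let $\widehat\xi$ be a \texttt{GM} or \texttt{CM} of these vectors and of $B$ further points that may depend on them. Then
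\begin{equation}
\EE\|\widehat\xi\|^2\le16\sum_{l=1}^N\alpha_l\,\EE\|\xi_l\|^2.\label{eq:median}
\end{equation}
\end{lemma}
\begin{proof}
It suffices to treat \texttt{GM}, since the case $d=1$ summed over coordinates gives \texttt{CM}. The index $N$ is always admissible, because $\|U_N\|+B\le5G/4-N\le N/2$. If $r\ge N$, take $\alpha_l=1/N$ and apply Lemma~\ref{lem:det}. From now on $r<N$.

We first show that $\|\EE u_l\|\le\beta$. For an independent standard Gaussian vector $z$ we have $u_l=\sqrt{\pi/2}\;\EE_z[z\sign\langle z,\xi_l\rangle]$. So every unit vector $v$ satisfies
\[
\langle v,\EE u_l\rangle\le\sqrt{\pi/2}\;\beta\,\EE_z|\langle v,z\rangle|=\beta .
\]
By independence, $\EE\|U_l\|\le\beta G+\sqrt G$ for every $l$.

Let $J$ be the smallest admissible index in $[r,N]$. If $J\ge l>r$, then $l-1$ is not admissible, and therefore
\begin{equation}
\|U_l\|>\frac{l-3}2-B\ge\beta G+\sqrt G+\frac{l-r}2.\label{eq:bad}
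\end{equation}
The event \eqref{eq:bad} is independent of $\xi_l$. Changing one of the vectors changes $\|U_l\|$ by at most $2$, so McDiarmid's bounded differences inequality bounds the probability of \eqref{eq:bad} by $\exp(-(l-r)^2/(8G))$. Lemma~\ref{lem:det} gives $\|\widehat\xi\|^2\le\frac{16}r\sum_{l\le N}\mathbf 1\{J\ge l\}\|\xi_l\|^2$. This proves \eqref{eq:median} with
\[
\alpha_l=\frac1r\exp\Big(-\frac{(l-r)_+^2}{8G}\Big).
\]
For \eqref{eq:weights}, use $-y_+^2/(8G)\le-sy+2s^2G$ with $y=l-r$ and $s=t+1/r$. Since $r\ge2\sqrt G$, we have $2s^2G\le4t^2G+1$. Thus $\alpha_le^{tl}\le r^{-1}e^{-l/r}\exp(2+tr+4t^2G)$, and $\sum_{l\ge1}e^{-l/r}\le r$. \qed
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, $\gamma\le1/L$, and $\Lambda=\ln\frac{b}{1300\kappa}\ge1$. Define $S$ by \eqref{eq:S}, with $\Lambda/0=\infty$. Then Algorithm~\ref{alg:main} with \texttt{GM} or \texttt{CM} satisfies, under every attack and for all $K\ge0$,
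\begin{equation}
\EE\Delta_K\le e^{-\lambda K}\Psi_0,\qquad\lambda=\min\Big\{\frac{\gamma\mu}2,\ \frac{pS}{70}\Big\}.\label{eq:rate}
\end{equation}
\end{theorem}
\begin{proof}
Put $\Delta_{-1}=\Psi_0$. Suppose that $\EE\Delta_s\le e^{-\lambda s}\Psi_0$ for $-1\le s\le k$, which is true for $k=0$. We prove the same bound for $s=k+1$.

Let $\widehat\xi=\texttt{Agg}(g_1^k,\dots,g_n^k)-\nabla f(x^k)$. Smoothness, $\gamma\le1/L$ and strong convexity give
\begin{equation}
\Delta_{k+1}\le\Delta_k-\frac\gamma2\|\nabla f(x^k)\|^2+\frac\gamma2\|\widehat\xi\|^2\le(1-\gamma\mu)\Delta_k+\frac\gamma2\|\widehat\xi\|^2.\label{eq:descent}
\end{equation}

Define the \emph{age} $a_i$ of a regular worker so that its last refresh before iteration $k$ took place at iteration $k-a_i$. If it has never refreshed, put $a_i=k+1$. Given the past, the vectors $\xi_i=g_i^k-\nabla f(x^k)$, $i\in\cG$, are independent and distributed as $\xi(x^k,w_i^k)$. By \eqref{eq:coco} and the definition of $\Psi_0$,
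\[
\EE_k\|\xi_i\|^2\le\frac1{bm}\sum_{j=1}^m\|\nabla f_j(x^k)-\nabla f_j(w_i^k)\|^2\le\frac{4L}b(\Delta_k+\Delta_{k-a_i}).
\]
Order the regular workers by age, $a_{(1)}\le\dots\le a_{(G)}$, breaking ties by index. This order is determined by the past, so Lemma~\ref{lem:median} yields
\begin{equation}
\EE_k\|\widehat\xi\|^2\le\frac{64L}b\sum_{l=1}^N\alpha_l\big(\Delta_k+\Delta_{k-a_{(l)}}\big).\label{eq:error}
\end{equation}

The ages and the iterates are dependent. However, for $1\le s\le k$ the event $\{a_{(l)}=s\}$ is determined by the coins of iterations $k-s,\dots,k-1$, and these are independent of $x^{k-s}$. For $s=k+1$ the quantity $\Delta_{k-s}$ is deterministic. Hence
\begin{equation}
\EE\Delta_{k-a_{(l)}}=\sum_{s=1}^{k+1}\PP(a_{(l)}=s)\,\EE\Delta_{k-s}\le e^{-\lambda k}\Psi_0\,\EE e^{\lambda a_{(l)}}.\label{eq:decouple}
\end{equation}

The ages are independent, and $\PP(a_i>s)\le e^{-ps}$ for integers $s\ge0$. So they can be coupled with independent standard exponential variables $T_i$ in such a way that $a_i\le1+T_i/p$. By R\'enyi's representation, the order statistic $T_{(l)}$ is a sum of independent exponential variables with rates $G,G-1,\dots,G-l+1$. For $l\le N$ these rates exceed $G/6$. Put $\theta=\lambda/p\le S/70$ and $t=7\theta/G$. As $S\le n\le5G/4$, we have $6\theta/G\le1/7$, and consequently
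\begin{equation}
\EE e^{\lambda a_{(l)}}\le e^\lambda(1-6\theta/G)^{-l}\le e^{\lambda}e^{tl}\qquad(l\le N).\label{eq:ages}
\end{equation}

Next, $r\le2B+2\beta G+6\sqrt G$ and $G\ge4n/5$ imply
\[
tr+4t^2G\le\frac{35}2\theta(\delta+\beta)+\frac{47\theta}{\sqrt n}+\frac{245\theta^2}n\le\frac\Lambda4+\frac{47\sqrt\Lambda}{70}+\frac\Lambda{20}\le\Lambda .
\]
By \eqref{eq:weights}, therefore,
\begin{equation}
\sum_{l=1}^N\alpha_le^{tl}\le e^{2+\Lambda}.\label{eq:budget}
\end{equation}
Combining \eqref{eq:error}--\eqref{eq:budget} with $\lambda\le1/2$ and $64(1+\sqrt e)e^2<1300$, we obtain
\[
\EE\|\widehat\xi\|^2\le\frac{1300Le^\Lambda}{b}\,e^{-\lambda k}\Psi_0=\mu\,e^{-\lambda k}\Psi_0 .
\]
Now \eqref{eq:descent} gives $\EE\Delta_{k+1}\le(1-\gamma\mu/2)e^{-\lambda k}\Psi_0\le e^{-\lambda(k+1)}\Psi_0$. \qed
\end{proof}

Take $\gamma=1/L$, $3600\kappa\le b\le m$ and $p=b/m$. None of these choices involves $\delta$. With the cold start, the method reaches $\EE\Delta_K\le\varepsilon\Psi_0$ after
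\begin{gather}
\cO\Big(\Big(\kappa+\frac m{bS}\Big)\log\frac1\varepsilon\Big)\ \text{ iterations},\label{eq:iter}\\
\cO\Big(\Big(b\kappa+\frac mS\Big)\log\frac1\varepsilon\Big)\ \text{ oracle calls}.\label{eq:calls}
\end{gather}
The warm start adds $m$ calls once. For the same $b$ and $p$, the bounds in \cite{fedin,marina,rammal} are at best \eqref{eq:iter} and \eqref{eq:calls} with $S=1$, whereas here $1/S\le\delta+\beta+n^{-1/2}$. Under the moment condition in \eqref{eq:BE}, the batchsize $b=\lceil\max\{3600\kappa,(Mm/\kappa)^{2/3}\}\rceil$, if it is at most $m$, gives
\[
\cO\Big(\Big(\kappa^2+\kappa^{1/3}(Mm)^{2/3}+\Big(\delta+\frac1{\sqrt n}\Big)m\Big)\log\frac1\varepsilon\Big)\ \text{ oracle calls}.
\]
For large $m$ and $n$ and small $\delta$, the method thus reaches high accuracy before most workers have computed a single full gradient.

\smallskip
For the lower bounds we use \emph{test problems} on the real line:
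\[
f_j(x)=\frac{h_j}2x^2-x,\qquad h_j\ge0,\qquad\frac1m\sum_{j=1}^mh_j=1,\qquad x^0=0 .
\]
Here $x^*=1$, $\mu=1$ and $L=\max_jh_j$. The two starts produce the same messages, and $\Psi_0=1/2$ for both. Put $z^k=x^k-1$ and $\rho_k=\EE(z^k)^2=\EE\Delta_k/\Psi_0$. Then
\begin{equation}
g_i^k=z^k+\eta_i^k(x^k-w_i^k),\qquad w_i^0=0,\label{eq:test}
\end{equation}
where the $\eta_i^k$ are independent copies of the minibatch average $\eta$ of $h_j-1$. In particular, $\beta=|\EE\sign\eta|$. In the \emph{balanced problem}, half of the $h_j$ equal $0$ and half equal $2$. It has $\kappa=2$, $\beta=0$ and $\EE\eta^2=1/b$.

The next theorem shows that the speedup needs both the median and the independence of the coins.

\begin{theorem}\label{thm:barrier}
Consider the balanced problem with $\gamma\le1/2$ and $p<1$.
\begin{enumerate}
\item[(i)] If $B=0$ and \texttt{Agg} is the average, then $\rho_{k+1}\ge\frac{\gamma^2}{2nb}(1-p)^k$ for all $k\ge0$.
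\item[(ii)] If \texttt{Agg} satisfies Definition~\ref{def:agg}, then $\limsup_k\rho_k^{1/k}\ge(1-p)^{1+2cB}$.
\item[(iii)] If the regular workers share one coin, and \texttt{Agg} is a median or satisfies Definition~\ref{def:agg}, then $\limsup_k\rho_k^{1/k}\ge1-p$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:test},
\[
\rho_{k+1}=(1-\gamma)^2\rho_k+\frac{\gamma^2}{n^2b}\sum_{i=1}^n\EE(x^k-w_i^k)^2 .
\]
With probability $(1-p)^k$ worker $i$ has never refreshed, and then $(x^k-w_i^k)^2=(1+z^k)^2\ge\frac12-(z^k)^2$. So $\EE(x^k-w_i^k)^2\ge\frac12(1-p)^k-\rho_k$. The claim follows from $(1-\gamma)^2\ge\gamma^2$.

(ii) Let $\nu=\min\{G,\lfloor2c\delta G\rfloor+1\}\le1+2cB$ and $k\ge1$. Consider the following event: $\nu$ specified regular workers have never refreshed before iteration $k$, the other regular workers refreshed at iteration $k-1$, and $\eta_i^k=1$ for all $i\in\cG$. Its probability is at least $(1-p)^{\nu k}p^G2^{-bG}$. On this event $G-\nu$ regular messages equal $2z^k-z^{k-1}$, and the other $\nu$ exceed this value by $1+z^{k-1}$. By the choice of $\nu$,
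\[
\chi=\frac\nu G-\sqrt{\frac{2c\delta\,\nu(G-\nu)}{G(G-1)}}\in(0,1].
\]
The aggregate equals $(z^k-z^{k+1})/\gamma$. Let $\EE'$ denote expectation over the randomness of \texttt{Agg} at iteration $k$. Definition~\ref{def:agg} gives
\[
\chi\,|1+z^{k-1}|\le|2z^k-z^{k-1}|+\gamma^{-1}\EE'|z^k-z^{k+1}| .
\]
Hence $\EE'\big[|z^{k-1}|+|z^k|+|z^{k+1}|\big]\ge\chi/(2+1/\gamma)$ on the event. It follows that $\rho_{k-1}+\rho_k+\rho_{k+1}\ge C(1-p)^{\nu k}$, with $C>0$ independent of $k$.

(iii) With probability $(1-p)^k2^{-bG}$ nobody has refreshed and all $\eta_i^k$ equal $1$. Then all regular workers send $2z^k+1$, and \texttt{Agg} returns this value. The argument of (ii) applies with $\chi=1$. \qed
\end{proof}

By (i), attack-free averaging needs $\Omega(m\log(1/\varepsilon))$ oracle calls as $\varepsilon\to0$, for every $p\le1/2$. Part (ii) concerns rules with $c=\cO(1)$, such as \texttt{GM} with bucketing \cite{bucketing}. For small $p$ and $B\ll\sqrt n$, every such rule is slower on this problem than the plain median. The reason is that Definition~\ref{def:agg} forces it to follow the regular mean, which is dominated by the stalest workers.

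We next show that $S$ is the true speedup of the median.

\begin{theorem}\label{thm:tight}
Consider a test problem with $|\eta|\ge\eta_0>0$ almost surely. Let $n\ge3$ be odd, $\gamma\le1/L$, $p\le1/2$, and let \texttt{Agg} be the median. There is an attack with the following property. If $\rho_k\le Ce^{-\lambda k}$ for all $k\ge0$ and some $\lambda\in(0,1]$, then
\[
\lambda\le4p\min\Big\{\frac{\Lambda'}{\delta+\beta},\ \sqrt{n\Lambda'},\ n\Big\},\qquad\Lambda'=\ln\frac{200C}{\gamma^2\eta_0^2}.
\]
\end{theorem}
\begin{proof}
Note that $\gamma\le1$. Also $\eta_0\le1$, because $\eta\ge-1$ and $\EE\eta=0$. Let $\sigma\in\{\pm1\}$ be a sign that $\eta$ takes with probability $(1+\beta)/2$. The Byzantine workers send $z^k+\sigma$.

Let $Y_k$ count the regular workers that have not refreshed before iteration $k$ and have $\sign\eta_i^k=\sigma$. It is binomial with parameters $G$ and $q_k=(1-p)^k(1+\beta)/2$. Let $P_k$ be the probability that $Y_k\ge(G-B)/2$.

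On this event $Y_k+B>n/2$, as $n$ is odd. If moreover $|z^k|\le1/2$, then $x^k\ge1/2$, and a strict majority of the messages satisfy $\sigma(g_i^k-z^k)\ge\eta_0/2$. So does the median, whence $|z^{k+1}-(1-\gamma)z^k|\ge\gamma\eta_0/2$. Thus $|z^k|+|z^{k+1}|\ge\gamma\eta_0/2$ on the whole event, and
\[
\gamma^2\eta_0^2P_k/4\le2(\rho_k+\rho_{k+1})\le4Ce^{-\lambda k}.
\]
For $y>0$ take $k=\lfloor y/(2p)\rfloor$. Then $(1-p)^k\ge e^{-y}$, and since $\lambda\le1$ and $64e<200$,
\begin{equation}
\frac{\lambda y}{2p}\le\lambda k+1\le\Lambda'+\ln\frac1{4P_k}.\label{eq:lower}
\end{equation}

If $\delta+\beta>0$, choose $y=(\delta+\beta)/2$. As $e^{\beta/2}\le1+\beta$, we get $q_k\ge(1-\delta)/2$. Hence $\EE Y_k\ge(G-B)/2$ and $q_k>1/G$. A binomial variable with $G$ trials and success probability above $1/G$ is at least its mean with probability more than $1/4$ \cite{greenberg}. So $P_k\ge1/4$, and \eqref{eq:lower} gives the first bound.

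For general $y$ put $q=e^{-y}/2\le q_k$. Among $G$ fair trials, at least half succeed with probability at least $1/2$. The likelihood ratio of $G$ fair trials with respect to $G$ trials of success probability $q$ has second moment $(4q(1-q))^{-G}$ under the latter law. By Cauchy--Schwarz and monotonicity, $4P_k\ge(4q(1-q))^G$. Furthermore,
\[
-\ln\big(4q(1-q)\big)=y-\ln(2-e^{-y})\le\min\{y,y^2\},
\]
because this function vanishes at $0$ and has derivative $\frac{2-2e^{-y}}{2-e^{-y}}\le\min\{1,2y\}$. Now \eqref{eq:lower} gives $\lambda\le2p(\Lambda'/y+n\min\{1,y\})$. Taking $y=\sqrt{\Lambda'/n}$ and $y\to\infty$ yields the other two bounds. \qed
\end{proof}

For the balanced problem with odd $b$ one can take $\eta_0=1/b$. With $\gamma=1/2$ and $C=1$, the quantities $\Lambda$ and $\Lambda'$ are then within a constant factor, so the speedups in Theorems~\ref{thm:main} and~\ref{thm:tight} match. The same holds at $\gamma=1/L$ for every test problem with bounded $\kappa$ and $\eta_0\ge b^{-\cO(1)}$, whatever its skew.

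The skew can be a real obstacle. Let $h_1=0$, let all other $h_j$ be equal, and let $b\le m/4$. Then $\beta\ge1/2$ and $\eta_0\ge1/m$, so the median gains at most a logarithmic factor. A small change in the protocol removes this obstacle, provided that the server knows $B$ or an upper bound to use in its place.

\begin{theorem}\label{thm:ages}
Let every worker attach its age to its message, where Byzantine workers may lie. Let the server return a \texttt{GM} of the $3B+1$ messages with the smallest reported ages, breaking ties by index. Under the assumptions of Theorem~\ref{thm:main} on $f$, $\gamma$ and $b$, inequality \eqref{eq:rate} holds with
\[
S=\min\Big\{\frac{n\Lambda}{B+1},\ n\Big\}.
\]
\end{theorem}
\begin{proof}
The selection includes the $2B+1$ youngest regular workers. Treat the other $B$ selected messages as arbitrary points, and apply Lemma~\ref{lem:det} with $J=2B+1\le N$ and $U_J=0$. This gives \eqref{eq:error} with $\alpha_l=1/J$ for $l\le J$ and $\alpha_l=0$ otherwise. With $\theta$ and $t$ defined as before, $tJ\le\frac{35}2\theta(B+1)/n\le\Lambda$, so \eqref{eq:budget} holds. The rest of the proof of Theorem~\ref{thm:main} is unchanged. \qed
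\end{proof}

With the cold start and $b=\lceil3600\kappa\rceil\le m$, this gives
\[
\cO\Big(\Big(\kappa^2+\Big(\delta+\frac1n\Big)m\Big)\log\frac1\varepsilon\Big)\ \text{ oracle calls}
\]
under Assumption~\ref{as:main} alone. Our last result shows that no use of these workers avoids the term $\delta m$. Its proof adapts the standard two-point argument for contaminated samples \cite{chengaoren}.

\begin{theorem}\label{thm:server}
Let $m\ge4$ be even. Let the regular workers sample and refresh as in Algorithm~\ref{alg:main} from $x^0=0$, and let them report everything they compute. Let the server choose $x^1,\dots,x^K$ by any randomized rule, which may use identities and history. If
\[
K(b+pm)\le\frac{(B+1)m}{4n},
\]
then there are a one-dimensional quadratic problem with $\mu=1$ and $L=2$, and an attack by at most $B$ workers, for which $\EE\Delta_K\ge\Psi_0/(16(m+1)^2)$.
\end{theorem}
\begin{proof}
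Problem $0$ is the balanced problem, with $h_1=0$. Problem $1$ is obtained by changing $h_1$ to $1$. Their minimizers are $1$ and $m/(m+1)$, and both have $\Psi_0\le1/2$. All component gradients at $x^0$ equal $-1$ in both problems.

Call a worker's coins and indices for the $K$ iterations its \emph{tape}. A tape is \emph{informative} if it contains a refresh or the index $1$. This has probability $q\le K(p+b/m)\le(B+1)/(4n)$. A worker with an uninformative tape behaves identically on the two problems.

Assign independent types to the $n$ workers. With probability $(1-q)/(1+q)$ a worker is neutral, and its tape is conditioned to be uninformative. For each $s\in\{0,1\}$, with probability $q/(1+q)$ it has type $s$: its tape is conditioned to be informative, and it runs on problem $s$. Run the server against these workers. For some $s$, the output is at distance at least $1/(2(m+1))$ from the minimizer of problem $s$ with probability at least $1/2$.

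Let $T$ be the set of workers of type $1-s$. Markov's inequality gives $\PP(|T|>B)\le nq/(B+1)\le1/4$. Hence, for some fixed set $T_0$ with $|T_0|\le B$, the distance bound holds with probability at least $1/4$ given $T=T_0$. Under this conditioning the workers outside $T_0$ have independent tapes with the original law. They are therefore regular workers for problem $s$, and the behavior of $T_0$ is a valid attack. Strong convexity gives $\EE\Delta_K\ge1/(32(m+1)^2)$. \qed
\end{proof}

Thus accuracy $\varepsilon=m^{-3}$ requires $\Omega(\delta m)$ oracle calls for large $m$. To compare, let $\kappa\le m^{1/3}$ and $b=\lceil\sqrt m\rceil$, so that $\Lambda$ is of order $\log m$. With the cold start, Theorem~\ref{thm:ages} reaches this accuracy with $\cO(\kappa\sqrt m\log m+\delta m)$ calls whenever $B\ge\log m$. By Theorem~\ref{thm:main}, the plain median does the same whenever $\delta\ge\beta+\sqrt{(\log m)/n}$. If the term $\delta m$ dominates, the median is then optimal up to a constant factor among all servers, although it uses neither ages, nor identities, nor memory.

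\section{Discussion}

Robust aggregators are usually designed to approximate the mean of the regular messages. For \algname{BR-LSVRG} with independent coins this mean is a poor target, since the messages share one expectation and differ exponentially in accuracy. The median follows the accurate messages, and its speedup is given by \eqref{eq:S}.

The results have the following limits. They need a batchsize of order at least $\kappa$, so the oracle complexity improves on earlier bounds when $m\gg\kappa^2$. We did not optimize the constants or run experiments, and the stated guarantee exceeds the old rate only for large $n$ and small $\delta+\beta$. We count iterations and expected work. A refresh still costs its worker $m$ calls, so we make no claim about wall-clock time in a synchronous system. Finally, Theorem~\ref{thm:tight} concerns inequalities that hold for all $k$ with a given prefactor. The exact asymptotic exponent of the median remains open.

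\appendix
\section{Examples of Problems with Small Skew}\label{app:examples}

\paragraph{Least squares.} Let $f_j(x)=\frac12(\langle\phi_j,x\rangle-y_j)^2$, possibly plus a common regularizer. Suppose that the pairs $(\phi_j,y_j)$ are drawn independently from a fixed law with finite sixth moments. Put $Z_j=(\phi_j\phi_j^\top,\,y_j\phi_j)$, and let $\overline Z$ be the average of these vectors. For all $x,w,v$, including $w=\bot$, the variable $\langle v,\zeta(x,w)\rangle$ is a linear functional of $Z_j-\overline Z$. Almost surely these differences lie in the range of the covariance of $Z_1$. Let $s_m$ be the smallest eigenvalue of the empirical covariance on this range. The moment condition in \eqref{eq:BE} then holds with
\[
M=s_m^{-3/2}\cdot\frac1m\sum_{j=1}^m\|Z_j-\overline Z\|^3 .
\]
By the law of large numbers this quantity converges almost surely to a finite limit. Hence $\beta=\cO(b^{-1/2})$ uniformly for large $m$, with a constant that depends on the data distribution.

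\paragraph{Categorical data.} Suppose that each distinct function among $f_1,\dots,f_m$ occurs with frequency at least $\pi_0$. Then $Y=\langle v,\zeta(x,w)\rangle$ satisfies $|Y|\le(\EE Y^2/\pi_0)^{1/2}$, so one can take $M=\pi_0^{-1/2}$. This covers any loss, including the logistic loss, on large samples from a distribution with finite support.

\end{document}
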